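# A SHORT PROOF OF STRICT COST SHARING FOR STEINER FOREST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleischer, Könemann, Leonardi, and Schäfer [*SIAM J. Comput.*, 39 (2010), pp. 3616–3632] proved that the Steiner forest problem has a primal-dual 2-approximation algorithm that is 3-strict and 4-group-strict. We give a short, self-contained proof in which both bounds come from one cost sharing rule and one cut argument. It shows that the algorithm is $(4-2/r)$-group-strict whenever every terminal group has at most $r\ge 2$ vertices. The main step is to exhibit a half-integral solution of the cut relaxation for the problem of reconnecting a deleted group. The usual primal-dual guarantee, applied a second time, then bounds the cost of reconnection.

**Key words.** approximation algorithms, Steiner forests, strict cost shares, primal-dual method, rent-or-buy problems

**AMS subject classifications.** 68W25, 68W40

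## 1. Introduction.

An instance of the *Steiner forest problem* consists of an undirected graph $G=(V,E)$, edge costs $c_e\ge0$, and a family $R=\{g_1,\dots,g_k\}$ of vertex sets called *groups*. Groups may overlap, and each lies in one connected component of $G$. The task is to find a cheapest forest in which every group is connected. We write $\mathsf{opt}_R$ for its cost. In the classical version all groups are pairs.

Strictness measures how cheaply the output of an algorithm can be repaired when one group has been withheld from its input. Let $F$ and $F_{-g}$ be the forests that an algorithm returns for $R$ and $R\setminus\{g\}$, respectively. Let $c_{G|F_{-g}}(g)$ be the least cost of connecting $g$ after the edges of $F_{-g}$ are contracted. The algorithm is *$\beta$-group-strict* if every instance has cost shares $\xi_g\ge0$ with

(a) $\sum_{g\in R}\xi_g\le \mathsf{opt}_R$, and

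(b) $c_{G|F_{-g}}(g)\le\beta\,\xi_g$ for every $g\in R$.

It is *$\beta$-strict* if such shares exist for every instance whose groups are pairs.

**Rent-or-buy and stochastic problems.** These definitions arise in the analysis of algorithms that buy a forest for a random sample of the demands and serve the other demands afterwards. An $\alpha$-approximate, $\beta$-strict algorithm yields expected approximation ratio $\alpha+\beta$ for multicommodity rent-or-buy [7] and for two-stage stochastic Steiner forest with independent demands [9]. An $\alpha$-approximate, $\beta$-group-strict algorithm yields the same ratio for multicast rent-or-buy [7] and for unrooted two-stage stochastic Steiner tree in the black-box model [8]. Fleischer et al. [4] obtained ratios 5 and 6 in this way, from a primal-dual 2-approximation algorithm that is 3-strict and 4-group-strict.

**Our contributions.** We give a simpler proof of the main theorem of [4], in the following slightly stronger form.

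**THEOREM 1.** *The Steiner forest problem has a polynomial-time primal-dual $2$-approximation algorithm that, for every $r\ge2$, is $(4-2/r)$-group-strict on instances whose groups have at most $r$ vertices. In particular, it is $3$-strict and $4$-group-strict.*

The longest argument in [4] is the one for pairs. It discards nested paths, orders the remaining ones by their projections onto the path of the deleted pair, and rebuilds a connection by induction. We replace it with one observation. If a group is connected in $F_{-g}$, then its tree in $F$ cannot cross a cut avoided by $F_{-g}$ exactly once. Edges of such trees can therefore be taken with value $1/2$ in the cut relaxation. This works for groups of any size, so pairs need no separate treatment.

We also shorten the proof that each edge is lost in few of the forests $F_{-g}$. The witnesses of an edge are read off the two ends of a single extremal path, and one induction shows that this whole path survives. Table 1 compares the two proofs. Ours uses no result from the literature.

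TABLE 1. *The steps of the two proofs.*

| Step | Fleischer et al. [4] | This paper |
|---|---|---|
| Cost shares | a symmetric and an asymmetric rule | one rule |
| Reconnection | Lemma 2 for groups; Lemma 3 and Proposition 1 for pairs | one cut argument |
| Choice of witnesses | induction over nested moats | ends of a lightest path |
| Survival of edges | separate treatment of the end and intermediate components of a path | one invariant along the path |

**Related work.** The moat-growing method is due to Agrawal, Klein, and Ravi [1] and to Goemans and Williamson [5]. The first strict versions let the moats grow for longer than usual, which costs something in the approximation ratio [3, 7, 8]. Fleischer et al. [4] showed that this is unnecessary. Gupta and Kumar [6] later gave a simpler analysis of strictness for pairs by way of a greedy algorithm, with worse constants. Ratios below 2 are now known for Steiner forest itself [2, 10].

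Several ideas below come from [4]: charging an edge to two witnesses, ordering the groups by the time at which they become connected, and splitting the charge in the ratio $2:1$ for pairs. Our Lemma 5 is their Lemma 5, with loads and ties made explicit. Lemma 3 is the standard degree count of [5].

Our algorithm grows the usual moats and breaks ties by a fixed order. As in [1], it connects any two terminals that meet while both are active, a condition close to the "active connectivity" of [2, 10]. It may therefore keep edges that the reverse deletion of [5] would remove, and we make no claim about that variant.

**Outline of paper.** Section 2 derives the strictness bound from two properties of an algorithm. Section 3 describes the algorithm and verifies both properties.

## 2. Strictness from two properties of the algorithm.

A set $S\subseteq V$ *separates* a group if it contains some but not all of its vertices. Let $\delta(S)$ be the set of edges with exactly one end in $S$. A *fractional solution* is a vector $x\in\mathbb R_+^E$ with $\sum_{e\in\delta(S)}x_e\ge1$ for every $S$ that separates a group.

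Let $T_i$ be the minimal subtree of $F$ that contains $g_i$, and abbreviate $F_{-g_i}$ to $F_{-i}$. We identify paths and trees with their edge sets when convenient. By minimality, every edge of $T_i$ lies on a path of $T_i$ between two vertices of $g_i$.

Throughout this section we assume that the algorithm has the following two properties on all instances.

**PROPERTY 1.** *If the union of the groups has at most $n$ vertices, $n\ge1$, then $c(F)\le(2-2/n)\sum_e c_ex_e$ for every fractional solution $x$.*

**PROPERTY 2.** *The groups can be numbered so that, for every $j$, each edge of $T_j$ belongs to $F_{-i}$ for all but at most two indices $i\ge j$.*

Applied to the incidence vector of an optimal forest, Property 1 gives $c(F)\le2\,\mathsf{opt}_R$.

### 2.1. Cost share assignment.

Suppose that all groups have at most $r\ge2$ vertices, and put $\beta=4-2/r$. Number the groups as in Property 2. The edges *lost* by $g_i$ are those of
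$$X_i=(T_1\cup\dots\cup T_i)\setminus F_{-i}.$$
We divide them into *new* and *old* edges,
$$N_i=X_i\setminus(T_1\cup\dots\cup T_{i-1}),\qquad O_i=X_i\setminus N_i,$$
and give $g_i$ the share $\xi_i$ defined by
$$\beta\,\xi_i=c(N_i)+\Bigl(1-\frac1r\Bigr)c(O_i).\tag{1}$$

**LEMMA 1.** *The shares satisfy $\sum_i\xi_i\le c(F)/2\le\mathsf{opt}_R$.*

*Proof.* Consider an edge $e$ that is lost by some group, and let $j$ be the least index with $e\in T_j$. Only groups $g_i$ with $i\ge j$ can lose $e$, and by Property 2 at most two of them do. Moreover, $e$ can be new only for $g_j$. The coefficient of $c_e$ in $\beta\sum_i\xi_i$ is thus at most $1+(1-1/r)=\beta/2$. ∎

### 2.2. Reconnecting a group.

**LEMMA 2.** *For every $i$, we have $c_{G|F_{-i}}(g_i)\le\beta\,\xi_i$.*

*Proof.* Buy $N_i$, and put $Z=F_{-i}\cup N_i$. Consider the instance on $G$ whose only group is $g_i$ and in which the edges of $Z$ have cost zero. Define
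$$x_e=\begin{cases}1&\text{if }e\in Z,\\ 1/2&\text{if }e\in O_i,\\ 0&\text{otherwise.}\end{cases}$$

We claim that $x$ is a fractional solution of this instance. Let $S$ separate $g_i$. We may assume that $\delta(S)\cap Z=\emptyset$, as otherwise its constraint holds. The tree $T_i$ has an edge $e\in\delta(S)$, which must then belong to $O_i$. Hence $e$ lies on a path of $T_j$ between two vertices of $g_j$, for some $j<i$. These two vertices are connected in $F_{-i}$, which avoids $\delta(S)$, so they are on the same side of the cut. The path therefore contains a second edge $e'\in\delta(S)$. Since $e'\in T_j\setminus Z\subseteq O_i$, we have $x_e+x_{e'}=1$, which proves the claim.

The cost of $x$ in this instance is $c(O_i)/2$. By Property 1 with $n=r$, we can finish connecting $g_i$ at an additional cost of at most $(1-1/r)\,c(O_i)$. The total is the right-hand side of (1). ∎

For a pair, the claim says that there are two edge-disjoint paths between its ends once $Z$ is contracted, both made of old edges. The lemma buys the cheaper one.

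## 3. A primal-dual algorithm with both properties.

### 3.1. The algorithm.

Fix an order on $E$ that does not depend on $R$. The algorithm maintains a forest $L$, initially empty, and variables $y_S$ for $S\subseteq V$, initially zero. The vertex sets of the components of $(V,L)$ are called *moats*. A moat is *active* if it separates a group. The *load* of a vertex $v$ is $\ell(v)=\sum_{S\ni v}y_S$. An edge $uv$ between two different moats is *tight* if $\ell(u)+\ell(v)=c_{uv}$.

Starting with a scan at time 0, the algorithm alternates between two operations until a scan leaves no moat active.

1. *Scan:* With time stopped, go through $E$ in the fixed order. Add an edge to $L$ if, at its turn, it joins two different moats and is tight.
2. *Growth:* Let time advance, and raise $y_S$ at unit rate for every active moat $S$, until some edge between two different moats is tight.

Every scan after the first adds an edge, so there are at most $|V|$ scans. As long as $u$ and $v$ are in different moats, $\ell(u)+\ell(v)$ equals $\sum_{S:uv\in\delta(S)}y_S$. The latter sum stops growing once they share a moat. Consequently, at all times,
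$$\sum_{S:\,e\in\delta(S)}y_S\le c_e\quad\text{for all }e\in E,\qquad\text{with equality for }e\in L.\tag{2}$$

Let $\tau_g$ be the time at which group $g$ first lies within one moat. During growth at time $t$, a moat is active exactly when it meets a group $g$ with $\tau_g>t$.

A path in the final forest $L$ is *kept* if it joins a vertex of some group $g$ to a vertex of some group $h$, and all its edges were added by time $\min\{\tau_g,\tau_h\}$. Here $g=h$ is allowed, and "by time $t$" includes the scan at time $t$. The output $F$ is the union of the kept paths. The case $g=h$ shows that $F$ connects every group $g$, and that its minimal subtree $T_g$ containing $g$ was complete by time $\tau_g$.

**LEMMA 3.** *The algorithm has Property 1.*

*Proof.* Fix a time $t$ during growth, and let $a\le n$ be the number of active moats. Shrink every moat to a node. Each moat spans a subtree of $L$, so the edges of $F$ between different moats form a forest on these nodes.

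No inactive moat $S$ is a leaf of this forest. Indeed, a kept path with an end in $S$ was complete by time $t$ and so lies inside $S$. A kept path that meets $\delta(S)$ therefore has both ends outside $S$, and uses at least two edges of $\delta(S)$.

Discard the isolated inactive moats, and suppose that $b$ inactive moats remain. The degrees of the active moats then sum to at most $2(a+b-1)-2b\le(2-2/n)a$. We integrate this bound over time and use (2) at both ends of the following chain. For every fractional solution $x$,
$$c(F)=\sum_S y_S\,|F\cap\delta(S)|\le\Bigl(2-\frac2n\Bigr)\sum_Sy_S\le\Bigl(2-\frac2n\Bigr)\sum_ec_ex_e .$$
The last inequality also uses that $y_S>0$ only for sets that separate a group. ∎

### 3.2. Witness paths.

Fix a group $h$ and an edge $e\in T_h$. Let $A$ be the union of all groups $g$ with $\tau_g\ge\tau_h$.

**LEMMA 4.** *The forest $L$ contains a path $P$ through $e$ that has both ends in $A$ and was complete by time $\tau_h$, such that throughout the run*

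$(\ast)$ *every moat that meets both $P$ and $A$ contains an end of $P$.*

*Proof.* Give the $m$th edge added to $L$ the weight $2^m$. Among the paths of $L$ that contain $e$ and have both ends in $A$, let $P$ be the lightest. One candidate lies in $T_h$, and any edge added after time $\tau_h$ outweighs that entire candidate. So $P$ was complete by time $\tau_h$.

Suppose that a moat $M$ violates $(\ast)$ when $m$ edges have been added. Using these edges, follow a path inside $M$ from a vertex of $A$ until it first reaches $P$, say at $z$. The vertex $z$ splits $P$ into two parts. Replace the part that does not contain $e$ by the path just followed. This gives another candidate. The discarded part leads from $z$ to a vertex outside $M$, so it contains an edge of weight at least $2^{m+1}$. Its replacement weighs less than $2^{m+1}$, contrary to the choice of $P$. ∎

For the two ends of $P$, choose groups $h_1$ and $h_2$ that contain them and satisfy $\tau_{h_1},\tau_{h_2}\ge\tau_h$. These two groups, which may coincide, are the *witnesses*.

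### 3.3. Deleting a group.

Fix a group $g$, and run the algorithm on $R$ and on $R\setminus\{g\}$ side by side. Primes refer to the second run. Whenever either run scans, we let both scan, edge by edge, and a run that has ended stays idle. The extra scans change nothing. We can thus argue by induction over finitely many steps, each of which is an interval of growth or the examination of one edge.

**LEMMA 5.** *The following hold up to and including the scan at time $\tau_g$.*

(i) *Every primed moat is contained in a moat, and $\ell'\le\ell$.*

(ii) *Every moat disjoint from $g$ is also a primed moat, and $\ell'=\ell$ on it.*

*Proof.* Both statements hold initially. During growth before time $\tau_g$, a moat that meets $g$ is active, so its loads rise at the largest possible rate. A moat disjoint from $g$ is present in both runs, and is active in both or in neither. Hence growth preserves (i) and (ii).

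Now let an edge $uv$ be examined. If $u$ and $v$ share a moat, only the second run can add $uv$. It then merges two primed moats inside a moat that, by (ii), meets $g$, and both statements persist.

Otherwise $u$ and $v$ are in different moats in both runs. If the second run adds $uv$, so does the first, because $c_{uv}=\ell'(u)+\ell'(v)\le\ell(u)+\ell(v)\le c_{uv}$. This preserves (i). If the first run adds $uv$ and the merged moat is disjoint from $g$, then the loads of $u$ and $v$ agree in the two runs, and the second adds it too. This preserves (ii). ∎

By (i), up to time $\tau_g$ no group is connected earlier in the second run than in the first. That is,
$$\tau'_f\ge\min\{\tau_f,\tau_g\}\qquad\text{for every group }f\in R\setminus\{g\}.\tag{3}$$

**LEMMA 6.** *Let $h$, $e$, $P$, $h_1$, and $h_2$ be as in section 3.2. If $\tau_g\ge\tau_h$ and $g\notin\{h_1,h_2\}$, then $P\subseteq F_{-g}$.*

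*Proof.* Note that $g\subseteq A$, and that $\tau'_{h_1},\tau'_{h_2}\ge\tau_h$ by (3). We show that the following invariant holds up to and including the scan at time $\tau_h$: *the vertices of $P$ have the same loads in both runs, and every edge of $P$ already in $L$ is also in $L'$.*

Suppose that the first run adds an edge of $P$. By Lemma 5(i), its ends are in different primed moats. Their loads agree in the two runs, so the second run adds the edge as well.

Next consider growth before time $\tau_h$, and let $v$ be a vertex of $P$. If the moat of $v$ misses $A$, then it misses $g$, and the two loads of $v$ agree by Lemma 5(ii). Otherwise, by $(\ast)$, this moat contains an end $w$ of $P$. Since the final $L$ is a forest, the subpath of $P$ from $v$ to $w$ is already in $L$, and hence in $L'$. Thus $v$ shares a moat with $w$ in both runs. The witness containing $w$ is not yet connected in either run, so both moats are active and both loads of $v$ rise at unit rate.

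It follows that $P$ is contained in $L'$ by time $\tau_h\le\min\{\tau'_{h_1},\tau'_{h_2}\}$. It joins a vertex of $h_1$ to a vertex of $h_2$, so the second run keeps it. ∎

*Proof of Theorem 1.* Number the groups so that $\tau_{g_1}\le\dots\le\tau_{g_k}$. Let $e\in T_j$, and apply Lemma 6 with $h=g_j$. It shows that $e\in F_{-i}$ for every $i\ge j$, unless $g_i$ is one of the two witnesses. This is Property 2. Lemma 3 gives Property 1, and with it the approximation ratio 2. By Lemmas 1 and 2, the shares (1) satisfy (a) and (b) with $\beta=4-2/r$. This value is 3 for pairs and is less than 4 for every $r$. ∎
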